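\documentclass{ifacconf}
\usepackage{natbib,amsmath,amssymb,mathtools}

\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Zb}{\overline{\mathbb{Z}}}
\newcommand{\Xf}{\overline{\mathbb{X}}_\mathrm{f}}
\newcommand{\Vf}{V_\mathrm{f}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\begin{frontmatter}

\title{Transient Regret of Tube-based Economic Model Predictive Control: A Sharp $\ln^2 T$ Law for Linear Systems with Quadratic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the real, disturbed closed loop of tube-based economic model predictive control with the best causal controller. The system is linear, the stage cost is quadratic and possibly indefinite, and the tube feedback is the stabilizing Riccati gain. Without constraints, the worst-case regret over $T$ steps is at most $(1+o(1))(\ln T/\pi)^2$ times that of the best nonlinear causal policy, for every symmetric disturbance set and in every dimension. The constant is exact, even if the Riccati feedback is replaced by the best affine policy for the given set. No deterministic controller that accesses the set through polynomially many linear optimizations improves the order. For convex constraints and convex costs, a factor of the same order bounds the cost increase due to disturbances relative to min-max feedback control, up to a nominal term that is bounded in $T$. A local version of the regret bound holds for smooth nonlinear systems.
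\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

Economic model predictive control (EMPC) is justified by its closed-loop performance guarantees. The first of these concerned the asymptotic average cost \citep{Amrit2011,Gruene2013}. They were followed by transient guarantees, which state that the closed loop is almost optimal on finite time intervals \citep{Gruene2014,Gruene2015}. Non-averaged bounds for periodic operation were recently given by \cite{Mair2026}.

Bounded disturbances are commonly handled by tubes: a nominal trajectory is optimized, and a fixed feedback keeps the real state close to it \citep{Mayne2005,Bayer2014,Schwenkel2020}. \cite{Kloeppelt2021} proved transient optimality of the nominal closed-loop sequence of such schemes. To pass to the real state, they either maximize the stage cost over the tube or add an error proportional to $T$ times the tube radius. In both cases, the benchmark is an undisturbed trajectory. Tubes, however, are used as a tractable substitute for min-max feedback control \citep{Scokaert1998}. This raises two questions. How much real performance does the substitution lose? Could another tractable scheme lose less?

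The main contribution of this paper is to answer both questions for linear systems with quadratic cost and an arbitrary symmetric disturbance set. We use the regret, i.e., the real cost minus the optimal cost in hindsight. The min-max regret $R_T^\ast$ of the unconstrained problem is the smallest error term that any causal controller can have in a transient optimality estimate for its real state. Our results are as follows.
\begin{itemize}
\item Without constraints, the Riccati feedback has regret at most $\gamma_TR_T^\ast$. The factor $\gamma_T$ depends only on $T$, is asymptotic to $(\ln T/\pi)^2$, and is below $20$ for $T\le1000$. On long horizons, a factor of order $\ln^2$ of a settling time suffices.
\item Under convex constraints, tube-based EMPC inherits this bound up to a nominal term that is bounded in $T$. For convex costs, this gives a comparison with constrained min-max feedback control. The disturbances need not be small, provided the tube-based problem is feasible.
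\item Affine policies designed for the given set cannot improve the constant $1/\pi^2$. Deterministic nonlinear controllers that use polynomially many linear optimizations over the set cannot improve the order $\ln^2T$.
\end{itemize}

Several earlier works compare simple and optimal robust policies. \cite{Summers2013} compute lower bounds on the min-max cost instance by instance. Affine policies are optimal for certain scalar problems \citep{Bertsimas2010} and for certain Wasserstein ambiguity sets \citep{Nylof2026}, but lose a power of the dimension in two-stage linear programs \citep{Bertsimas2012}. Regret-optimal control for energy-bounded disturbances is a Nehari problem \citep{Sabag2021}. Pointwise ellipsoidal bounds are treated by \cite{Didier2022} for the regret of linear controllers and by \cite{Mannini2026} for the min-max cost. Mathematically, the closest results concern triangular truncation of matrices. Its norm is $O(\ln T)$ for unconditional matrix norms \citep{Kwapien1970} and asymptotic to $\ln T/\pi$ for the spectral norm \citep{Angelos1992}. Against \emph{linear} competitors, these results already give the order $\ln^2T$, and for energy bounds also the constant. The new points here are nonlinear competitors, the exact constant for arbitrary sets, the constraints, and the two lower bounds.

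Section~\ref{sec:setup} introduces the setting, and Section~\ref{sec:prelim} reduces it to an inequality for random signs. Sections~\ref{sec:without} and~\ref{sec:with} contain the performance bounds without and with constraints, and Section~\ref{sec:tight} shows that they are tight. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes.

\emph{Notation:} Norms are Euclidean, $\Ball$ is the closed unit ball, and $\oplus$ is the Minkowski sum. For a sequence $v=(v(0),\dots,v(T-1))$, we set $\norm{v}^2=\sum_t\norm{v(t)}^2$. For $\sigma\in\R^T$, the sequence $\sigma w$ has the entries $\sigma_tw(t)$. Expectation is denoted by $\E$, and $\sign 0=1$.

\section{PROBLEM SETUP}
\label{sec:setup}

We consider the system
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t)+Gw(t),\quad x(0)=x_0,
\end{equation}
with constraints $(x(t),u(t))\in\mathbb Z\subseteq\R^n\times\R^m$ and disturbances $w(t)\in\W\subseteq\R^q$.

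\begin{assumption}\label{as:sets}
The sets $\mathbb Z$ and $\W$ are nonempty, compact and convex, and $\W=-\W$.
\end{assumption}

The stage cost $L$ is a polynomial of degree at most two. It may be indefinite and have linear terms. We place the optimal steady state at the origin and let $L(0,0)=0$.

\begin{assumption}\label{as:riccati}
There are $H\succ0$, a function $\Vf(x)=x^\top Px+2p^\top x$ with $P=P^\top$, and a gain $K$ such that $A_K\coloneqq A+BK$ is Schur stable and, for all $x,u$,
\begin{equation}\label{eq:riccati}
\begin{split}
&L(x,u)+\Vf(Ax+Bu)-\Vf(x)\\
&\qquad=(u-Kx)^\top H(u-Kx).
\end{split}
\end{equation}
\end{assumption}

This holds if $(A,B)$ is stabilizable and the system is strictly dissipative in the sense that $L(x,u)+\lambda(x)-\lambda(Ax+Bu)$ is positive definite for a quadratic storage function $\lambda$. One solves the Riccati equation for this rotated cost and subtracts $\lambda$ from its value function. We scale the input so that $H=I$.

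Every input can be written as $u=Kx+v$. For fixed $x_0$, the transient cost of the real system is
\[
J_T(v,w)\coloneqq\sum_{t=0}^{T-1}L(x(t),u(t))+\Vf(x(T)),
\]
where the last term accounts for the state left at time $T$. A \emph{causal policy} $\mu$ consists of arbitrary maps $v(t)=\mu_t(w(0),\dots,w(t-1))$. This includes all nonlinear state feedback laws with memory. Ignoring $\mathbb Z$, we define the hindsight cost, the regret, and the min-max regret by
\begin{align*}
C_T(w)&\coloneqq\min_vJ_T(v,w),\\
r_T(v,w)&\coloneqq J_T(v,w)-C_T(w),\\
R_T^\ast&\coloneqq\inf_\mu\sup_{w\in\W^T}r_T(\mu(w),w).
\end{align*}
Let $\mathcal F_T$ be the convex set of pairs $(v,w)$ whose trajectory lies in $\mathbb Z$ for $t<T$. The constrained hindsight cost and the constrained min-max cost are
\begin{align*}
J_T^\circ(w)&\coloneqq\inf\{J_T(v,w)\mid(v,w)\in\mathcal F_T\},\\
\mathcal V_T&\coloneqq\inf_\mu\sup_{w\in\W^T}J_T(\mu(w),w).
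\end{align*}
The last infimum is over \emph{admissible} causal policies, i.e., those with $(\mu(w),w)\in\mathcal F_T$ for all $w\in\W^T$.

\begin{assumption}\label{as:tube}
A compact set $\Omega\ni0$ satisfies $A_K\Omega\oplus G\W\subseteq\Omega$. With
\[
\Zb\coloneqq\{(z,v)\mid(z+e,K(z+e)+v)\in\mathbb Z\ \ \forall e\in\Omega\},
\]
a closed set $\Xf$ satisfies $A_K\Xf\subseteq\Xf$ and $\Xf\times\{0\}\subseteq\Zb$.
\end{assumption}

The nominal optimal control problem with horizon $N$ is
\begin{equation}\label{eq:ocp}
\begin{split}
V_N(z)=\min\ &\sum_{k=0}^{N-1}L(z_k,Kz_k+v_k)+\Vf(z_N)\\
\text{s.t. }&z_0=z,\quad z_{k+1}=A_Kz_k+Bv_k,\\
&(z_k,v_k)\in\Zb\ \ (k<N),\quad z_N\in\Xf.
\end{split}
\end{equation}

\begin{alg}\label{al:mpc}
Set $z(0)=x_0$. At time $t$, let $\bar v(t)$ be the first optimal input of \eqref{eq:ocp} at $z(t)$. Apply $u(t)=Kx(t)+\bar v(t)$ and set $z(t+1)=A_Kz(t)+B\bar v(t)$.
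\end{alg}

This is the tube-based scheme with a propagated nominal state \citep[cf.][Remark~2]{Schwenkel2020}. Remark~\ref{re:free} treats a re-optimized nominal state. Without constraints, \eqref{eq:riccati} gives $\bar v=0$, so the algorithm reduces to $u=Kx$.

\section{PRELIMINARY RESULTS}
\label{sec:prelim}

The first lemma expresses the regret as a forecasting error. Identities of this kind are well known \citep{Foster2020,Sabag2021}.

\begin{lemma}\label{le:identity}
Let Assumption~\ref{as:riccati} hold. Then $C_T(0)=\Vf(x_0)$ and $r_T(v,w)=\norm{v-\theta(w)}^2$, where
\[
\theta_t(w)\coloneqq\sum_{s=t}^{T-1}F_{s-t}w(s),\quad F_j\coloneqq-B^\top(A_K^\top)^jPG.
\]
\end{lemma}
\begin{pf}
Let $y(s)=A_Kx(s)+Bv(s)$, so that $x(s+1)=y(s)+Gw(s)$. Summing \eqref{eq:riccati} gives
\begin{align*}
J_T(v,w)={}&\Vf(x_0)+\norm v^2\\
&+\sum_{s<T}\big(2y(s)^\top PGw(s)+\Vf(Gw(s))\big).
\end{align*}
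The part of $y(s)$ that depends on $v$ is $\sum_{t\le s}A_K^{s-t}Bv(t)$. Hence the part of $J_T$ that depends on $v$ is $\norm v^2-2v^\top\theta(w)$. Completing the square proves the claim. \hfill$\qed$
\end{pf}

Thus a policy has to forecast $\theta_t(w)$ from past disturbances, and the Riccati feedback always forecasts zero. We will flip the signs of a given disturbance sequence at random, in a way that keeps enough coherence over time and still defeats every forecast.

\begin{definition}\label{de:signs}
A \emph{sign system} of length $T$ consists of random variables $\sigma_t\in\{-1,1\}$ and square-integrable $m_t\in\R$, $0\le t<T$, with
\begin{align}
\E[m_t\mid\sigma_0,\dots,\sigma_{t-1}]&=0,\label{eq:past}\\
\E[m_t\sigma_s]&=1\quad\text{for all }s\ge t.\label{eq:future}
\end{align}
We denote by $\gamma_T$ the infimum of $\max_t\E m_t^2$ over all sign systems of length $T$.
\end{definition}

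\begin{lemma}\label{le:key}
Let $\theta_t(w)=\sum_{s=t}^{T-1}F_{ts}w(s)$ with arbitrary matrices $F_{ts}$. Then, for every $w$ and every causal $\mu$,
\[
\norm{\theta(w)}^2\le\gamma_T\max_{\sigma\in\{-1,1\}^T}\norm{\theta(\sigma w)-\mu(\sigma w)}^2.
\]
The same holds with $4\gamma_T$ and $\sigma\in\{0,1\}^T$.
\end{lemma}
\begin{pf}
Take any sign system. The forecast $\mu_t(\sigma w)$ is a function of $\sigma_0,\dots,\sigma_{t-1}$. Therefore \eqref{eq:past} and \eqref{eq:future} give
\begin{equation}\label{eq:repr}
\theta_t(w)=\E\big[m_t\big(\theta_t(\sigma w)-\mu_t(\sigma w)\big)\big].
\end{equation}
Apply the Cauchy--Schwarz inequality, sum over $t$, and take the infimum over sign systems. For the last claim, use $(1+\sigma_t)/2$ and $2m_t$, noting that $\E m_t=0$. \hfill$\qed$
\end{pf}

It remains to bound $\gamma_T$. An explicit bound follows by combining the square-root factorization of \cite{Landau1913} with Gaussian sign rounding as in \cite{Rietz1974}. Define
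\[
\bar\gamma_\tau\coloneqq\frac\pi2\Big(1+\frac{1+\ln\tau}{\pi}\Big)^2.
\]

\begin{lemma}\label{le:explicit}
For each integer $\tau\ge1$, there are random signs $\sigma_t$ and variables $m_t$, $t\ge0$, that satisfy \eqref{eq:past}, $\E m_t^2\le\bar\gamma_\tau$, and $\E[m_t\sigma_{t+j}]=k_j$. Here $k_j=1$ for $0\le j<\tau$ and $k_j\in[0,1]$ for $j\ge\tau$. In particular, $\gamma_T\le\bar\gamma_T$.
\end{lemma}
\begin{pf}
The numbers $c_i=\binom{2i}{i}4^{-i}$ are the Taylor coefficients of $(1-z)^{-1/2}$, so $\sum_{i+l=j}c_ic_l=1$. Since $c_i^2\le1/(\pi i)$ for $i\ge1$, we have $\Gamma\coloneqq\sum_{i<\tau}c_i^2\le1+(1+\ln\tau)/\pi$. With a two-sided sequence of independent standard normal variables $g_t$, set
\[
Y_t=\sum_{i=0}^{\tau-1}c_ig_{t-i},\qquad M_t=\sum_{i=0}^{\tau-1}c_ig_{t+i}.
\]
Both have variance $\Gamma$, and $k_j\coloneqq\E[M_tY_{t+j}]$ has the stated properties. Moreover, $M_t$ is independent of $(Y_s)_{s<t}$. Gaussian regression yields $\E[M_t\sign Y_{t+j}]=k_j\sqrt{2/(\pi\Gamma)}$. Take $\sigma_t=\sign Y_t$ and $m_t=\sqrt{\pi\Gamma/2}\,M_t$. \hfill$\qed$
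\end{pf}

Rounding a Gaussian variable costs the factor $\pi/2$. To remove it, we round a stopped random walk, whose modulus is almost constant. The steps of the walk live on widely separated time scales.

\begin{lemma}\label{le:sharp}
It holds that $\limsup_{T\to\infty}\gamma_T/\ln^2T\le1/\pi^2$.
\end{lemma}
\begin{pf}
\emph{Step 1: A kernel.} For $b>1$, let $\phi(x)=(x\ln b)^{-1/2}$ on $[1,b]$ and $\phi=0$ elsewhere. Then $\int\phi^2=1$, and the convolution $\rho=\phi*\phi\ge0$ vanishes outside $[2,2b]$. A logarithmic substitution gives
\[
I_b\coloneqq\int_0^\infty\!\rho(x)\frac{dx}x=\frac1{\ln b}\int_0^{\ln b}\!\!\int_0^{\ln b}\!\frac{dy\,dy'}{2\cosh\frac{y-y'}2}.
\]
Since $\int_\R dy/(2\cosh(y/2))=\pi$, we have $I_b\to\pi$ as $b\to\infty$.

\emph{Step 2: A stopped walk.} Let $Y^1,\dots,Y^\ell$ be independent and standard normal. Let $\chi^i$ be the indicator of the event that $|Y^1+\dots+Y^l|<\ell^{1/4}$ for all $l<i$, and set $S=\sum_i\chi^iY^i$. Then $\E S^2=\sum_i\E\chi^i$. If $|S|<\ell^{1/4}$, then $|Y^1+\dots+Y^\ell|<\ell^{1/4}$, and the probability of this tends to zero. Also, $|S|\le\ell^{1/4}+\max_i|Y^i|$ and $\E\max_i|Y^i|^2=O(\ln\ell)$. Hence $\E|S|/(\E S^2)^{1/2}\to1$ as $\ell\to\infty$. Given $\epsilon\in(0,1)$, fix $b$ and $\ell$ with
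\begin{equation}\label{eq:choice}
I_b\,\E|S|>(\pi-\epsilon)(\E S^2)^{1/2}.
\end{equation}

\emph{Step 3: Separation of scales.} Let $a\in(0,1)$ and $\phi_i(x)=a^{-i/2}\phi(x/a^i)$. With independent two-sided Brownian motions $\beta^1,\dots,\beta^\ell$, define the jointly stationary processes
\begin{align*}
Y^i(x)&=\int\phi_i(x-y)\,d\beta^i(y),\\
M^i(x)&=\int\phi_i(y-x)\,d\beta^i(y).
\end{align*}
They have unit variance, and $\E[M^i(0)Y^i(x)]=\rho(x/a^i)$. Form $\chi^i(x)$ and $S(x)$ from $Y^1(x),\dots,Y^\ell(x)$ as in Step~2, and put
\[
\sigma(x)=\sign S(x),\qquad M(x)=\sum_i\chi^i(x)M^i(x).
\]
Let $\mathcal G_x$ be generated by the Brownian increments before time $x$. Then $\sigma(x)$ and $\chi^i(x)$ are $\mathcal G_x$-measurable, while the $M^i(x)$ are independent of $\mathcal G_x$ and of each other. Thus
\begin{equation}\label{eq:M}
\E[M(x)\mid\mathcal G_x]=0,\qquad\E M(x)^2=\E S^2.
\end{equation}
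The product $\chi^i(0)\sigma(x)$ depends on $\beta^i$ only through $Y^i(x)$. Regressing $M^i(0)$ on $Y^i(x)$ therefore gives
\begin{align*}
\psi(x)&\coloneqq\E[M(0)\sigma(x)]\\
&=\sum_i\rho(x/a^i)\,\E[\chi^i(0)Y^i(x)\sigma(x)].
\end{align*}
In particular, $\psi$ vanishes outside $[x_-,x_+]\coloneqq[2a^\ell,2ab]$.

If $\rho(x/a^i)\ne0$ and $l<i$, then $0<x/a^l\le2ab$. As $a\to0$, it follows that $Y^l(x)-Y^l(0)\to0$ in mean square, uniformly in such $x$. Since the partial sums of the $Y^l(0)$ have densities, also $\chi^i(x)-\chi^i(0)\to0$ in mean square, uniformly in such $x$. The expectations $\E[\chi^i(x)Y^i(x)\sigma(x)]$ do not depend on $x$ or $a$, and they sum to $\E|S|$. Hence
\[
I\coloneqq\int_0^\infty\psi(x)\frac{dx}x\to I_b\,\E|S|\quad\text{as }a\to0.
\]
By \eqref{eq:choice}, we can fix $a$ with $I\ge(\pi-\epsilon)(\E S^2)^{1/2}$. None of these choices depends on $T$.

\emph{Step 4: Random sampling.} Let $\ln h$ be uniformly distributed on $[\ln(x_-/T),\ln x_+]$, independently of the Brownian motions. This interval has length $Z=\ln T+\ln(x_+/x_-)$. Set
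\[
\sigma_s=\sigma(h(s+1)),\qquad m_t=(Z/I)\,M(ht).
\]
Conditioning on $h$ and using \eqref{eq:M} gives \eqref{eq:past} and $\E m_t^2\le Z^2/(\pi-\epsilon)^2$. For $j=s-t+1\in\{1,\dots,T\}$,
\[
\E[m_t\sigma_s]=\frac ZI\,\E\psi(hj)=\frac1I\int_{jx_-/T}^{jx_+}\psi(x)\frac{dx}x=1.
\]
Thus $\gamma_T\le Z^2/(\pi-\epsilon)^2$. Let $T\to\infty$ and then $\epsilon\to0$. \hfill$\qed$
\end{pf}

\section{PERFORMANCE RESULTS WITHOUT CONSTRAINTS}
\label{sec:without}

Our first main result holds for each disturbance sequence separately. If the Riccati feedback has a large regret on some sequence, then every causal controller has a comparable regret on a sign modification of that sequence.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:riccati} hold. For all $T$, $x_0$, $w$, and every causal policy $\mu$,
\begin{equation}\label{eq:pathwise}
r_T(0,w)\le\gamma_T\max_{\sigma\in\{-1,1\}^T}r_T(\mu(\sigma w),\sigma w).
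\end{equation}
Consequently, every set $\W=-\W$ satisfies
\begin{equation}\label{eq:main}
\sup_{w\in\W^T}r_T(0,w)\le\gamma_TR_T^\ast.
\end{equation}
If only $0\in\W$ is assumed, then \eqref{eq:main} holds with $4\gamma_T$. Moreover, $\gamma_T\le\bar\gamma_T$ and $\gamma_T\le(1+o(1))(\ln T/\pi)^2$.
\end{theorem}
\begin{pf}
Combine Lemmas~\ref{le:identity}--\ref{le:sharp}. If $\W=-\W$, then $\W^T$ is invariant under multiplication by $\sigma\in\{-1,1\}^T$. If $0\in\W$, the same is true for $\sigma\in\{0,1\}^T$. \hfill$\qed$
\end{pf}

\begin{remark}
The gain $K$ does not depend on $G$ or $\W$, whereas the competitor may use both. By \eqref{eq:pathwise}, the bound also holds for every sign-invariant set of sequences. This covers time-varying bounds, energy budgets, and limits on the number of nonzero disturbances.
\end{remark}

For a fixed system, the factor stops growing once $T$ exceeds a settling time. Let $f_j\coloneqq\max_{w\in\W}\norm{F_jw}$, and let $\tau\ge1$ be the smallest integer with
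\[
\sum_{j\ge\tau}f_j\le\max_{j<\tau}f_j.
\]
It exists because $A_K$ is Schur stable.

\begin{theorem}\label{th:uniform}
Let Assumptions~\ref{as:sets} and~\ref{as:riccati} hold. Then $r_T(0,w)\le\gamma R_T^\ast$ for all $T$ and all $w\in\W^T$, where
\begin{equation}\label{eq:gamma}
\gamma\coloneqq\min\big\{\gamma_T,(1+\sqrt{\bar\gamma_\tau})^2\big\}.
\end{equation}
\end{theorem}
\begin{pf}
By Theorem~\ref{th:main}, only the second term and $T>\tau$ need to be considered. With the variables of Lemma~\ref{le:explicit}, the right-hand side of \eqref{eq:repr} equals
\[
\tilde\theta_t\coloneqq\sum_{s=t}^{T-1}k_{s-t}F_{s-t}w(s).
\]
As in Lemma~\ref{le:key}, this gives $\norm{\tilde\theta}^2\le\bar\gamma_\tau R_T^\ast$. Let $j<\tau$ maximize $f_j$. The difference $\theta_t(w)-\tilde\theta_t$ has norm at most $\sum_{i\ge\tau}f_i\le f_j$, and it vanishes for $t\ge T-\tau$. Hence $\norm{\theta(w)-\tilde\theta}^2\le(T-\tau)f_j^2$.

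Now choose $\hat w\in\W$ with $\norm{F_j\hat w}=f_j$, and let $w'(s)=\eta_s\hat w$ with independent uniform signs $\eta_s$. For every causal $\mu$ and $t<T-j$,
\[
\E\big[\eta_{t+j}\big(\theta_t(w')-\mu_t(w')\big)\big]=F_j\hat w.
\]
By the Cauchy--Schwarz inequality, $R_T^\ast\ge(T-j)f_j^2$. Thus $\norm{\theta(w)-\tilde\theta}^2\le R_T^\ast$, and the triangle inequality completes the proof. \hfill$\qed$
\end{pf}

The factor $\gamma_T$ also applies locally to nonlinear systems. In the next theorem only, the dynamics are $x^+=f(x,u,w)$, the functions $f$, $L$, $\Vf$ are arbitrary $C^3$ functions, and the inputs are restricted to a compact set $\mathbb U$. We regard $J_T$ and $r_T$ as functions of $(u,w)$ and define $C_T$ and $R_T^\ast$ with inputs in $\mathbb U$. \emph{Shrinking-horizon EMPC} minimizes the remaining undisturbed cost from the measured state and applies the first input. We denote its input sequence by $u^{\mathrm{cl}}(w)$.

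\begin{theorem}\label{th:nonlinear}
Fix $T$ and $x_0$. Suppose that $J_T(\cdot,0)$ has a unique minimizer $\bar u$ on $\mathbb U^T$, that $\bar u$ is an interior point, and that the Hessian at $\bar u$ is positive definite. Then there are $c,\epsilon_0>0$ such that
\[
\sqrt{r_T(u^{\mathrm{cl}}(w),w)}\le\sqrt{\gamma_TR_T^\ast}+c\epsilon^2
\]
for all $\epsilon\le\epsilon_0$, all $\W=-\W\subseteq\epsilon\Ball$, and all $w\in\W^T$. The constants $c$ and $\epsilon_0$ may depend on $T$, but not on $\W$.
\end{theorem}
\begin{pf}
Write the Hessian as $2\Lambda^\top\Lambda$ with $\Lambda$ lower triangular. By uniqueness, compactness, and the implicit function theorem, the hindsight optimum for small $\epsilon$ is $u^\circ(w)=\bar u+Uw+O(\epsilon^2)$ for some matrix $U$. Moreover, $r_T(u,w)\ge c_0\norm{u-u^\circ(w)}^2$ on $\mathbb U^T$ with some $c_0>0$. Put $F=\Lambda U$, with blocks $F_{ts}$, and $y(u,w)=\Lambda(u-\bar u)-Fw$. For $u-\bar u=O(\epsilon)$, Taylor's theorem gives
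\begin{align}
\nabla_uJ_T(u,w)&=2\Lambda^\top y(u,w)+O(\epsilon^2),\label{eq:grad}\\
\sqrt{r_T(u,w)}&=\norm{y(u,w)}+O(\epsilon^2).\label{eq:sqrt}
\end{align}
We have $y_t=\hat\theta_t-\theta_t(w)$, where $\theta_t(w)=\sum_{s\ge t}F_{ts}w(s)$ and
\[
\hat\theta_t=(\Lambda(u-\bar u))_t-\sum_{s<t}F_{ts}w(s).
\]
Note that $\hat\theta_t$ involves only the inputs up to time $t$.

At time $t$, EMPC minimizes $J_T$ over the remaining inputs, with the remaining disturbances set to zero. By induction and the implicit function theorem, its plan is $\bar u+O(\epsilon)$. The blocks $t,\dots,T-1$ of \eqref{eq:grad} vanish at this plan. As $\Lambda^\top$ is upper triangular and invertible, $\hat\theta_t=O(\epsilon^2)$ follows. By \eqref{eq:sqrt},
\[
\sqrt{r_T(u^{\mathrm{cl}}(w),w)}=\norm{\theta(w)}+O(\epsilon^2)=O(\epsilon).
\]
In $R_T^\ast$, it suffices to consider policies whose worst-case regret is at most that of EMPC. By quadratic growth, these satisfy $u-\bar u=O(\epsilon)$ uniformly, so \eqref{eq:sqrt} applies to them. Their $\hat\theta$ is causal, and Lemma~\ref{le:key} yields $\norm{\theta(w)}\le\sqrt{\gamma_TR_T^\ast}+O(\epsilon^2)$. \hfill$\qed$
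\end{pf}

\section{PERFORMANCE RESULTS WITH CONSTRAINTS}
\label{sec:with}

We return to system \eqref{eq:sys} and Algorithm~\ref{al:mpc}. The next theorem compares the real closed loop with the best feasible trajectory for the same disturbance. Constraints may be active along both.

\begin{theorem}\label{th:constrained}
Let Assumptions~\ref{as:sets}--\ref{as:tube} hold, and let \eqref{eq:ocp} be feasible at $x_0$. Then Algorithm~\ref{al:mpc} is recursively feasible and satisfies the constraints. For all $T$, $w\in\W^T$, and $\alpha\in(0,1]$,
\begin{equation}\label{eq:constrained}
J_T(\bar v,w)\le J_T^\circ(w)+(1+\alpha)\gamma R_T^\ast+(1+\alpha^{-1})\delta,
\end{equation}
with $\gamma$ from \eqref{eq:gamma} and $\delta\coloneqq V_N(x_0)-J_T^\circ(0)$. Furthermore, $0\le\delta\le V_N(x_0)-\Vf(x_0)$, and $\delta=0$ if $x_0\in\Xf$.
\end{theorem}
\begin{pf}
By \eqref{eq:riccati}, the objective of \eqref{eq:ocp} equals $\Vf(z)+\sum_k\norm{v_k}^2$. The shifted optimal input, extended by zero, is feasible at the next nominal state. Hence the nonnegative function $V_N-\Vf$ decreases by at least $\norm{\bar v(t)}^2$ in each step, and
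\begin{equation}\label{eq:vbar}
\norm{\bar v}^2\le V_N(x_0)-\Vf(x_0).
\end{equation}
The right-hand side is zero on $\Xf$. The sequence $\bar v$ does not depend on $w$, and $x(t)-z(t)\in\Omega$. Therefore $(\bar v,w)\in\mathcal F_T$ for all $w\in\W^T$.

By Lemma~\ref{le:identity}, $J_T^\circ=C_T+D$ with
\[
D(w)\coloneqq\inf\{\norm{v-\theta(w)}^2\mid(v,w)\in\mathcal F_T\}.
\]
From \eqref{eq:vbar} and $0\le D(0)\le\norm{\bar v}^2$, we obtain $\norm{\bar v}^2-D(0)\le\delta$ and the claims on $\delta$. The function $D$ is convex, and $-\alpha w\in\W^T$. Writing $\theta=\theta(w)$, we get
\begin{align*}
(1+\alpha)D(0)&\le\alpha D(w)+D(-\alpha w)\\
&\le\alpha D(w)+\norm{\bar v+\alpha\theta}^2.
\end{align*}
Consequently,
\begin{align*}
&J_T(\bar v,w)-J_T^\circ(w)=\norm{\bar v-\theta}^2-D(w)\\
&\quad\le\norm{\bar v-\theta}^2+\alpha^{-1}\norm{\bar v+\alpha\theta}^2-(1+\alpha^{-1})D(0)\\
&\quad=(1+\alpha)\norm\theta^2+(1+\alpha^{-1})\big(\norm{\bar v}^2-D(0)\big).
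\end{align*}
Finally, $\norm\theta^2\le\gamma R_T^\ast$ by Theorem~\ref{th:uniform}. \hfill$\qed$
\end{pf}

The term $\delta$ is the nominal loss due to the tightening and the terminal constraint. The quantity $R_T^\ast$ still refers to the unconstrained problem. For convex costs, it can be bounded by $\mathcal V_T-J_T^\circ(0)$, the worst-case cost increase that no admissible policy can avoid.

\begin{corollary}\label{co:minmax}
In the setting of Theorem~\ref{th:constrained}, let $L$ be convex. Then
\begin{align*}
J_T(\bar v,w)\le{}&\mathcal V_T+(1+\alpha)\gamma\big(\mathcal V_T-J_T^\circ(0)\big)\\
&+(1+\alpha^{-1})\delta.
\end{align*}
\end{corollary}
\begin{pf}
By \eqref{eq:riccati}, $\Vf(x)=\sum_{t\ge0}L(A_K^tx,KA_K^tx)$. Hence $\Vf$, $J_T$, and $C_T$ are convex. For an admissible $\mu$, let $\mu^\pm(w)=(\mu(w)\pm\mu(-w))/2$. Then $(\mu^+(w),0)\in\mathcal F_T$, and $\mu^-$ is causal. Lemma~\ref{le:identity} and the parallelogram identity give
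\begin{align*}
&\tfrac12\big(J_T(\mu(w),w)+J_T(\mu(-w),-w)\big)\\
&\quad\ge C_T(0)+\norm{\mu^+(w)}^2+\norm{\mu^-(w)-\theta(w)}^2\\
&\quad\ge J_T^\circ(0)+r_T(\mu^-(w),w).
\end{align*}
Taking the supremum over $w$ and the infimum over $\mu$ shows $R_T^\ast\le\mathcal V_T-J_T^\circ(0)$. Insert this and $J_T^\circ(w)\le\mathcal V_T$ into \eqref{eq:constrained}. \hfill$\qed$
\end{pf}

\begin{remark}\label{re:free}
Suppose a scheme $u=Kx+v$ ensures $\norm v\le c$ for all $T$ and $w$. Then Lemma~\ref{le:identity} and Theorem~\ref{th:uniform} give $J_T(v,w)\le J_T^\circ(w)+(c+\sqrt{\gamma R_T^\ast})^2$. This covers the scheme of \cite{Kloeppelt2021} with nominal stage cost, terminal conditions, and a re-optimized nominal state, provided their Assumption~7 holds at the origin with a quadratic $\alpha_\ell$. Indeed, adding that dissipation inequality to the decrease of $V_N$ and summing over time bounds $\norm v$.
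\end{remark}

\section{TIGHTNESS OF THE PERFORMANCE BOUNDS}
\label{sec:tight}

Both lower bounds use the same time-invariant system. Let $T\ge3$, and let $u$, the state blocks $x^0,\dots,x^{T-1}$, and the disturbance blocks $w^1,\dots,w^{T-1}$ lie in $\R^d$. Consider
\begin{equation}\label{eq:pipe}
\begin{split}
x^0(t+1)&=-u(t),\\
x^k(t+1)&=x^{k-1}(t)+w^k(t)/k,\quad1\le k<T,
\end{split}
\end{equation}
with $x(0)=0$ and $L(x,u)=\norm{x^{T-1}}^2$. One may think of $u$ as an order, for which demand accumulates during the lead time. Assumption~\ref{as:riccati} holds with $\Vf(x)=\norm x^2$, $K=0$, and $H=I$, and
\[
\theta_t(w)=\sum_{s=t+1}^{T-1}\frac{w^{s-t}(s)}{s-t}.
\]

We use two classical facts about a square-summable sequence $y$ on the integers. Hilbert's inequality \citep{Hardy1952} states that the sequence $s\mapsto\sum_{t\ne s}y_t/(s-t)$ has norm at most $\pi\norm y$. Its maximal version \citep{Cotlar1955,Hunt1973} states that
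\[
s\mapsto\sup_{j\ge1}\Big|\sum_{t:\,|s-t|\ge j}\frac{y_t}{s-t}\Big|
\]
has norm at most $C_{\mathrm H}\norm y$, with an absolute constant $C_{\mathrm H}$.

Let $\nu=T^{-2}$. A \emph{dictionary} is a finite set of tuples $\xi=(\xi_0,\dots,\xi_{T-1})$ of unit vectors in $\R^d$ such that $|\xi_i^\top\xi'_{i'}|\le\nu$ whenever $(\xi,i)\ne(\xi',i')$. We set $\xi_i=0$ for $i\notin\{0,\dots,T-1\}$. For $0\le i<T$ and $1\le j\le T$, let $g(\xi,i,j)$ be the disturbance vector whose $k$th block is $\xi_{i-k}$ if $k\ge j$, and zero otherwise. Define
\[
\W_1=\conv\{\pm g(\xi,i,1)\},\quad\W_2=\conv\{\pm g(\xi,i,j)\},
\]
where $\xi$, $i$, and $j$ take all their values.

The sequence $w_\xi(s)\coloneqq g(\xi,s,1)$ will be the difficult one. Its values before time $t$ depend only on $\xi_0,\dots,\xi_{t-1}$. Moreover, $\theta_t(w_\xi)=a_t\xi_t$ with $a_t=\sum_{k=1}^{T-1-t}1/k\ge\ln(T-t)$, so that
\begin{equation}\label{eq:at}
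\sum_{t<T}a_t^2\ge\frac{(\ln T!)^2}T\ge T(\ln T-1)^2.
\end{equation}
A nonlinear policy that knows the dictionary avoids this logarithm.

\begin{lemma}\label{le:decode}
For system \eqref{eq:pipe} and any dictionary, $R_T^\ast\le\pi^2(T+1)$ if $\W=\W_1$, and $R_T^\ast\le C_{\mathrm H}^2(T+1)$ if $\W=\W_2$.
\end{lemma}
\begin{pf}
First suppose that $w(s)=c_sg(\xi^s,i_s,j_s)$ with $c_s=\pm1$, and that these labels are observed together with $w(s)$. Use the causal forecast
\[
v(t)=-\sum_{s\le t-j_s}\frac{c_s}{s-t}\,\xi^s_{t+i_s-s}.
\]
Its error is
\[
\theta_t(w)-v(t)=\sum_{s:\,|s-t|\ge j_s}\frac{c_s}{s-t}\,\xi^s_{t+i_s-s}.
\]
Partition the times $s$ into classes $\mathcal S$ according to the pair $(\xi^s,i_s-s)$. For fixed $t$, the vector $\xi^s_{t+i_s-s}$ is constant on each class. There are at most $T$ classes, so the Gram matrix of these vectors has norm at most $1+T\nu=1+1/T$. Thus
\[
\norm{\theta(w)-v}^2\le\frac{T+1}T\sum_{\mathcal S}\sum_t\bigg(\sum_{\substack{s\in\mathcal S\\|s-t|\ge j_s}}\frac{c_s}{s-t}\bigg)^2.
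\]
Consider the matrix with entries $1/(s-t)$ for $|s-t|\ge j_s$ and zero otherwise. By the two cited inequalities and transposition, its norm is at most $C$, where $C=\pi$ if all $j_s=1$ and $C=C_{\mathrm H}$ in general. Each class contributes at most $C^2$ times its size. Hence $\norm{\theta(w)-v}^2\le C^2(T+1)$.

For the general case, fix for each point of $\W$ a probability distribution on the labels $(c,\xi,i,j)$ under which $cg(\xi,i,j)$ has this point as its mean. Draw the labels of $w(0),\dots,w(T-1)$ independently, and let $\mu_t(w)$ be the expectation of the above forecast. This is a deterministic causal policy. Since $\theta$ is linear, Jensen's inequality gives the same bound. \hfill$\qed$
\end{pf}

The first lower bound concerns policies that are affine in the past disturbances. It covers all tubes with a propagated nominal state and a linear error feedback, which may be dynamic, time-varying, and optimized for $\W$.

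\begin{theorem}\label{th:affine}
For every $T\ge3$, there are $d$ and a symmetric polytope $\W$ such that system \eqref{eq:pipe} has $R_T^\ast\le\pi^2(T+1)$, while every affine causal policy has worst-case regret at least $T(\ln T-1)^2$. Consequently,
\[
\gamma_T=(1+o(1))(\ln T/\pi)^2,
\]
and the factor in \eqref{eq:main} is asymptotically exact, even for the best affine policy.
\end{theorem}
\begin{pf}
For each $\eta\in\{-1,1\}^T$, choose an orthonormal basis $(o_{\eta,l})_l$ of $\R^{d'}$ such that vectors from different bases have inner products of modulus at most $\nu$. Such bases exist for large $d'$. Indeed, for independent uniformly random bases, each of the at most $(2^Td')^2$ pairs fails with probability at most $2e^{-d'\nu^2/2}$. Let $d=Td'$, and let $e_0,\dots,e_{T-1}$ be the standard basis of $\R^T$. The tuples
\[
\xi_i=\eta_i\,e_i\otimes o_{\eta,l},\quad0\le i<T,
\]
indexed by $(\eta,l)$, form a dictionary. Take $\W=\W_1$, so that Lemma~\ref{le:decode} bounds $R_T^\ast$.

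Draw $\eta$, $l$, and a sign $c$ independently and uniformly, and apply $w=cw_\xi$. Averaging first over $l$ gives, for $i\ne t$,
\[
\E[\xi_t\xi_i^\top]=\E[\eta_t\eta_i]\,(e_te_i^\top)\otimes I/d'=0.
\]
Thus $\theta_t(w)=ca_t\xi_t$ has zero mean and is uncorrelated with $w(0),\dots,w(t-1)$. For an affine $\mu$, this implies $\E\norm{\theta_t(w)-\mu_t(w)}^2\ge a_t^2$, and \eqref{eq:at} gives the regret bound. Since $\mu=0$ is affine, \eqref{eq:main} yields $\gamma_T\ge T(\ln T-1)^2/(\pi^2(T+1))$. Lemma~\ref{le:sharp} completes the proof. \hfill$\qed$
\end{pf}

Online optimization makes a controller nonlinear, so Theorem~\ref{th:affine} does not apply to it. We therefore consider a \emph{$Q$-query controller}. This is a deterministic causal controller that knows $T$, the system, and the cost, and has unlimited computing power. It learns about $\W$ from past disturbances and from at most $Q$ queries, made at any time. A query is a vector $y\ne0$, and the answer is the set of maximizers of $y^\top w$ over $\W$. Support function evaluations, as used for constraint tightening, are queries of this kind. Our proof adapts the technique of hiding random directions behind increasing offsets \citep{Nemirovski1994}.

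\begin{theorem}\label{th:oracle}
Let $T\ge3$, $Q\ge1$, and $d>2T^4\ln(4QT^2)$. For every $Q$-query controller for \eqref{eq:pipe}, there is a compact convex set $\W=-\W$ with $(2/T)\Ball\subseteq\W\subseteq(\sqrt T+1)\Ball$ such that
\[
R_T^\ast\le(2C_{\mathrm H}+1)^2\,T,
\]
while the worst-case regret of the controller is at least $\frac12T(\ln T-1)^2$.
\end{theorem}
\begin{pf}
Draw $\xi_0,\dots,\xi_{T-1}$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. For $0\le l\le T$, let $g_{i,l}$ be obtained from $g(\xi,i,1)$ by replacing $\xi_l,\dots,\xi_{T-1}$ with zero. That is, $g_{i,l}=g(\xi,i,\max\{1,i-l+1\})$. Define
\[
\W^{(t)}=\conv\bigcup_{i<T,\ l\le t}\big(\{\pm g_{i,l}\}\oplus2\nu(T-l)\Ball\big)
\]
and $\W=\W^{(T)}$. The stated inclusions follow from $g_{i,0}=0$ and $\norm{g_{i,l}}\le\sqrt T$. Also, $w_\xi(s)=g_{s,T}\in\W$.

Consider a simulated run with the disturbance $w_\xi$, in which queries made while computing $v(t)$ are answered for $\W^{(t)}$. If necessary, extend the controller arbitrarily to inconsistent answers, still with at most $Q$ queries. In this run, $v(t)$ and all queries up to time $t$ depend only on $\xi_0,\dots,\xi_{t-1}$. We require the following:
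\begin{enumerate}
\item[(a)] $|\xi_l^\top y^k|\le\nu\norm{y^k}$ for every $l$ and every block $y^k$ of every query made at a time $t\le l$;
\item[(b)] $|\xi_t^\top v(t)|\le\nu\norm{v(t)}$ for all $t$;
\item[(c)] $|\xi_l^\top\xi_i|\le\nu$ for all $i<l$.
\end{enumerate}
These are at most $2QT^2$ conditions. Each tests one of the random vectors against a vector determined by its predecessors. By Hoeffding's inequality, each fails with probability at most $2e^{-d\nu^2/2}$. Our choice of $d$ therefore ensures that some $\xi$ satisfies all of them. Fix this $\xi$.

The maximum of $y^\top w$ over the piece $(i,l)$ of $\W$ is
\[
|y^\top g_{i,l}|+2\nu(T-l)\norm y.
\]
Let $y$ be queried at time $t$, and let $l>t$. By (a), $|y^\top g_{i,l}|\le|y^\top g_{i,t}|+\nu(l-t)\norm y$. Hence the piece $(i,t)$ has a strictly larger maximum than the piece $(i,l)$. The answers for $\W$ and $\W^{(t)}$ thus agree, and by induction the simulated run is the real run. By (b),
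\[
\norm{a_t\xi_t-v(t)}^2\ge(1-\nu^2)a_t^2,
\]
and \eqref{eq:at} gives the regret bound.

By (c), $\{\xi\}$ is a dictionary, and $\W\subseteq\W_2\oplus(2/T)\Ball$. Split each disturbance accordingly by a fixed rule, as $w=w'+w''$, and apply the policy of Lemma~\ref{le:decode} to $w'$. Since $\sum_kk^{-2}<2$, the Cauchy--Schwarz inequality gives $\norm{\theta(w'')}^2\le2\norm{w''}^2\le8/T\le T$. Hence $\sqrt{R_T^\ast}\le C_{\mathrm H}\sqrt{T+1}+\sqrt T$. \hfill$\qed$
\end{pf}

For $d=T^5$, the theorem applies to all $Q<e^{T/2}/(4T^2)$. Thus a number of queries that is polynomial in the horizon and the dimensions can improve the worst-case factor by at most an absolute constant. The Riccati feedback needs no queries. The theorem does not cover controllers that are given an explicit description of $\W$.

\begin{remark}
The order $\ln^2T$ is also necessary in Corollary~\ref{co:minmax}. In the example of Theorem~\ref{th:affine}, Hilbert's inequality gives
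\[
0\le C_T(w)\le\sum_{t<0}\Big(\sum_{s=0}^{T-1}\frac1{s-t}\Big)^2\le\pi^2T.
\]
For a sufficiently large $\mathbb Z$, we then have $\mathcal V_T\le\pi^2(2T+1)$ and $J_T^\circ(0)=\delta=0$. The worst-case cost of Algorithm~\ref{al:mpc} is at least $T(\ln T-1)^2$.
\end{remark}

\section{NUMERICAL EXAMPLE}
\label{sec:example}

The example of \cite{Kloeppelt2021} can be evaluated by hand. It is given by $x^+=2x+u+w$, $|w|\le\bar w$, and $L=u^2$. Their gain $K=-1.5$ is the Riccati gain, because
\[
u^2+3(2x+u)^2-3x^2=4(u+1.5x)^2.
\]
After scaling the input, $F_j=-\frac32\,2^{-j}$ and $\tau=1$. The worst-case regret of this feedback is $9\bar w^2T+O(1)$ and is attained by a constant disturbance.

Next, we compute $R_T^\ast$, which does not depend on $x_0$. From $x_0=0$, the feedback $u=-2x$ has cost at most $4\bar w^2T$, and $C_T\ge0$. Hence $R_T^\ast\le4\bar w^2T$. Conversely, let $w(t)=\bar w\sigma_t$, where the sign flips with probability $1/4$ in each step. The innovation $\sigma_{t+j}-\sigma_{t+j-1}/2$ has variance $3/4$. Up to exponentially small end effects, it enters $\theta_t$ with the coefficient $-2\bar w\,2^{-j}$. Every forecast then has a mean square error of at least $3\bar w^2\sum_{j\ge0}4^{-j}=4\bar w^2$ per step, up to the same effects. Thus $R_T^\ast=4\bar w^2T+O(1)$.

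The true ratio therefore tends to $9/4$, and Theorem~\ref{th:uniform} guarantees a ratio below $7.1$ for all $T$. For $\bar w=0.5$, the long-run regret per step is $2.25$, of which $1$ is unavoidable. For comparison, the Lipschitz error term in Corollary~1 of \cite{Kloeppelt2021}, which refers to the undisturbed optimum, is at least $18\bar w=9$ per step.

\section{CONCLUSION}
\label{sec:conclusion}

We bounded the real transient cost of tube-based EMPC in terms of what the best causal controller can achieve. For unconstrained linear-quadratic problems with symmetric disturbance sets, the Riccati feedback loses a factor of at most $(1+o(1))(\ln T/\pi)^2$ in worst-case regret. Affine redesign cannot improve this constant, and deterministic controllers with polynomially many linear optimization queries cannot improve the order. The upper bound extends to convex constraints up to a nominal term, and locally to smooth nonlinear systems on a fixed horizon. A corresponding bound for nonlinear systems with large disturbances remains open.

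\end{document}
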